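# Locally Private Learning with Public Features Reduces to Its Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

Under semi-feature local differential privacy (LDP), each user publishes some features and protects the rest, together with the label. We determine which classes can be learned in this model. A *slice* of a class is its restriction to one value of the public features. Suppose the class has VC dimension $v$, the private features occupy $s$ bits, and each slice can be learned to error $\alpha$ from $m\ge(\alpha\varepsilon)^{-2}$ users under ordinary $\varepsilon$-LDP. We prove that $\tilde O(mvs)$ users then learn the whole class to error $O(\alpha)$, even if no two users share a slice. When all users protect the same features, $\Omega(\max\{m,v\})$ users are necessary, and some classes require the product. Hence a class is learnable from polynomially many users if and only if its VC dimension is polynomial and its slices are learnable with statistical queries. The reduction extends to every bounded loss. When users protect different features, we characterize the minimax risk by factorizations over slices, and show that groups can learn together exponentially faster than any one of them can alone.

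## 1 Introduction

Local differential privacy removes the need for a trusted curator, but it limits what can be learned. Kasiviswanathan et al. (2011) identified the limit: locally private learning is polynomially equivalent to learning with statistical queries (SQ). Parities, for example, require exponentially many users. If only a binary label is private, the limit disappears, because randomized response learns every class from a number of users proportional to its VC dimension.

Ma, Jia and Yang (2025) introduced *semi-feature LDP* to describe the ground between these extremes. They studied $\beta$-Hölder regression with $s$ private features out of $d$. For $\varepsilon\le1$ they found the rate $(n\varepsilon^2)^{-2\beta/(2\beta+d+s)}$, up to a logarithm. They also gave an upper bound for users who choose their own private features. Their estimator builds a histogram on the private features, so its cost is exponential in $s$. This leaves open the general question of which problems public features make learnable.

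There is an obvious necessary condition. All users might have the same public features, so each slice must be learnable under ordinary LDP. Sufficiency is much less clear. A slice learner interacts adaptively with many users from one distribution. The curator typically meets each slice only once, and the distribution of the private features can change arbitrarily between slices.

We show that the condition, together with non-private learnability, is nevertheless sufficient. Our contributions are the following.

- **A slice theorem.** We convert arbitrary locally private learners for the slices into a learner for the whole class, losing one factor of non-private complexity (Theorems 4.2 and 4.4). This loss is unavoidable (Theorem 4.1).
- **A characterization.** Semi-feature LDP learnability is equivalent to non-private learnability plus SQ learnability of the slices (Corollary 4.3). For agnostic classification, the upper bound holds even if users choose what to protect after seeing their data.
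- **Personalized preferences.** For any distribution of preferences, one convex quantity bounds the minimax risk from both sides (Theorem 4.5). Mixing preferences can reduce the number of users exponentially (Theorem 4.6).

## 2 Related Work

**Public features.** In the central model, partially private features are studied by Krichene et al. (2024) and Ghazi et al. (2024). In the local model, Chua et al. (2026) show that convex optimization with a private label taking $K$ values has worst-case risk of order $\sqrt{K/(n\varepsilon^2)}$ for $\varepsilon\le 1$. Treating $s$ private bits as part of the label therefore costs a factor $2^s$ in users. Our bounds depend on the complexity of the slices instead. We know of no earlier characterization of learnability under semi-feature LDP.

**Complexity of local learning.** When all features are private, Feldman (2017) characterizes SQ complexity. Edmonds et al. (2020, 2022) characterize non-interactive query release and agnostic learning by factorization norms. Chen and Rakhlin (2025) bound the risk of interactive problems, including private ones, by decision-estimation coefficients. Theorem 4.5 is a Hilbert-space counterpart of their bounds. Its new element is the decomposition over public views.

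**Techniques.** Our certificates follow exploration by optimization (Lattimore and Szepesvári, 2020; Chen and Rakhlin, 2025). Solving a separate game for each context is familiar from contextual bandits (Foster and Rakhlin, 2020). The weight update is Prod (Cesa-Bianchi et al., 2007). The Hellinger inequality is due to Jayram (2009) and was used for distributed estimation by Braverman et al. (2016). Covers built from public data appear in Beimel et al. (2013). Feldman and Xiao (2015) used lines over a finite field as a hard class for pure privacy.

## 3 Methodology

Section 3.1 fixes the model and Section 3.2 presents the estimator `SliceProd`. Sections 3.3 and 3.4 treat personalized and data-dependent preferences.

### 3.1 Preliminaries

**Notation.** The symbols $\lesssim$ and $C$ stand for universal constants, and $\tilde O$ hides logarithms. For distributions $p,q$, let $\Delta(p,q)=\sum_o (p(o)-q(o))^2/(p(o)+q(o))$, with $0/0=0$.

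**Learning problems.** Records $z=(x,y)$ lie in a finite set $\mathcal Z=\mathcal X\times\mathcal Y$, where $x$ has $d$ features. None of our bounds depends on the size of the public domain. A loss $L:\mathcal A\times\mathcal Y\to[0,1]$ and a finite class $\mathcal F$ of functions $\mathcal X\to\mathcal A$ are given. A predictor $h$ is a finite mixture of arbitrary functions. Write $\ell(h,z)$ for its expected loss on $z$, and put
$$\mathcal R_P(h)=\mathbb E_{Z\sim P}\,\ell(h,Z),\qquad \mathcal E_P(h,f)=\mathcal R_P(h)-\mathcal R_P(f).$$

Each $f$ comes with a nonempty compact convex set $\mathcal P_f$ of distributions on which the learner must compete with $f$. The problem is *distribution-free* if
$$\mathcal P_f=\{P:\ P(\cdot\mid x)\in\mathcal N(f(x))\text{ whenever }P(x)>0\}$$
for nonempty closed convex sets $\mathcal N(a)$ of label distributions. This includes regression with an arbitrary design.

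*Classification* means $\mathcal A=\mathcal Y=\{\pm1\}$ with the zero-one loss. It is either *realizable*, where $\mathcal N(a)=\{\delta_a\}$, or *agnostic*, where $\mathcal N(a)$ contains all distributions.

**Semi-feature LDP.** User $i$ holds $Z_i\sim P$ and a *mask* $W_i\subseteq[d]$ listing the private features. Users are i.i.d. Unless stated otherwise, $W_i$ is independent of $Z_i$ and has a known law $\omega$. The *aligned* case is that of a single mask.

The *view* $U_i$ consists of $W_i$ and the values of the features outside $W_i$. For a view $u$, let $\mathcal X_u$ be the set of compatible feature vectors. Its *slice* is $\mathcal Z_u=\mathcal X_u\times\mathcal Y$.

**Definition 3.1.** In a *protocol*, the curator receives all views, exchanges finitely many finite-valued messages with the users, and outputs a function $\hat h$. A user's messages depend only on that user's input, that user's coins and the transcript so far. The transcript includes the views, the curator's coins and $\hat h$. The protocol is *$\varepsilon$-semi-feature LDP* if replacing one user's record by another in the same slice changes the probability of each transcript by a factor at most $e^\varepsilon$.

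This is the fully interactive version of the definition of Ma et al. (2025). A protocol is *sequential* if each user speaks once. It is *non-interactive* if, in addition, each message depends only on the sender's input and on coins.

The minimax risk is
$$\mathcal M_n(\omega)=\inf_{\text{protocols}}\ \max_{f\in\mathcal F}\ \sup_{P\in\mathcal P_f}\mathbb E\,\mathcal E_P(\hat h,f).$$
A protocol *$\alpha$-learns* if $\mathcal E_P(\hat h,f)\le\alpha$ with probability at least $3/4$, for every $f$ and $P\in\mathcal P_f$. Let $n(\alpha)$ be the least number of users for which this is possible.

Restricting a distribution-free problem to $\mathcal Z_u$, with the mask of $u$, makes the view constant. This gives an ordinary $\varepsilon$-LDP problem. Let $\mathcal S_m$ be the largest $m$-user minimax risk of these slice problems, and $m(\alpha)$ their largest sample complexity. Both maxima run over the views whose masks are allowed.

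### 3.2 The `SliceProd` Estimator

A *randomizer* $R$ maps one input $(W,z)$ to a finite-valued message that includes the view. It must be $\varepsilon$-LDP within each slice. Write $\mathbb E_z$ for expectation over $W\sim\omega$ and the message. When also $z\sim P$, write $\mathbb E_P$ for the expectation and $RP$ for the law of the message.

**Definition 3.2.** Let $\mu$ be a distribution on $\mathcal F$. A *$(\rho,\lambda)$-certificate* for $\mu$ consists of a predictor $h$, a randomizer $R$, and functions $g_f$ from messages to $[-1/2,1/2]$, such that
$$\mathcal E_P(h,f)\le\rho+\lambda\,\mathbb E_P[g_f-g_f^2]\quad\text{for all }f\in\mathcal F,\ P\in\mathcal P_f,\tag{C1}$$
$$\sum_f\mu(f)\,\mathbb E_z g_f\le0\quad\text{for all }z.\tag{C2}$$

Thus, if $h$ is much worse than $f$, a single private message gives $f$ a positive expected score. The weighted average score never has positive expectation.

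**Algorithm 1 (`SliceProd`).** Let $\mu_1$ be uniform on $\mathcal F$. For $i=1,\dots,n$:

1. Choose a $(\rho,\lambda)$-certificate $(h_i,R_i,g_i)$ for $\mu_i$.
2. User $i$ sends $O_i\sim R_i(\cdot\mid W_i,Z_i)$.
3. Set $\mu_{i+1}(f)\propto\mu_i(f)\,(1+g_{i,f}(O_i))$.

Output a function drawn from $h_I$, where $I$ is uniform on $[n]$.

**Proposition 3.3.** *If every $\mu$ has a $(\rho,\lambda)$-certificate, then `SliceProd` is a sequential $\varepsilon$-semi-feature LDP protocol with risk at most $\rho+\lambda\log|\mathcal F|/n$.*

A certificate involves only one user. For this reason, certificates for different slices can be combined without loss.

**Proposition 3.4.** *In a distribution-free problem, if every slice has a $(\rho,\lambda)$-certificate for $\mu$, then so does the whole problem.*

It remains to extract a certificate from a slice learner. The user runs the entire learner locally, taking one random seat and filling the others with synthetic records from a reference distribution $Q$. If the true distribution would change the learner's behavior, then this one seat already carries measurable evidence against $Q$. Minimax duality turns that evidence into scores and removes the dependence on $Q$.

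### 3.3 Personalized Private Features

With several masks, a certificate can exist even though no slice has one. A *factorization* assigns to each view $u$:

- numbers $c(f,u)\in[-1,1]$ for $f\in\mathcal F$;
- vectors $a(f,u)$ and $b(u,z)$ in a Euclidean unit ball, for $f\in\mathcal F$ and $z\in\mathcal Z_u$.

With $U$ the view of $z$ under $W\sim\omega$, put
$$\phi(f,z)=\mathbb E_W\big[c(f,U)+\varepsilon\langle a(f,U),b(U,z)\rangle\big],\qquad \sigma^2(f,z)=\mathbb E_W\big[c(f,U)^2+\|a(f,U)\|^2\big].$$
Define
$$\rho_\omega(\lambda)=\sup_\mu\ \inf\ \max_f\ \sup_{P\in\mathcal P_f}\Big\{\mathcal E_P(h,f)-\lambda\,\mathbb E_{Z\sim P}\big[\phi(f,Z)-\sigma^2(f,Z)\big]\Big\}.$$
The infimum is over predictors $h$ and factorizations satisfying $\sum_f\mu(f)\phi(f,z)\le0$ for all $z$. For classification and fixed $\mu$, it is a semidefinite program with one Gram matrix per view.

### 3.4 Masks That Depend on the Data

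Ma et al. (2025) observe that users may hide a feature because of its value. We call masks *self-selected* if $(W,Z)$ has an arbitrary unknown joint law, with $W$ in a known family of allowed masks. The mask remains public. It can be correlated with the label, but the final predictor must depend on $x$ alone. For agnostic classification we achieve this by making Algorithm 1 output $f\sim\mu_I$.

## 4 Theoretical Results

We give lower bounds in Section 4.1, the slice theorem in Section 4.2, and the results for mixed masks in Section 4.3. For classification, $v\ge1$ is the VC dimension of $\mathcal F$, and $s\ge1$ satisfies $|\mathcal X_u|\le2^s$ for all views.

### 4.1 Lower Bounds

**Theorem 4.1.** *Consider realizable or agnostic classification with an aligned mask, $\varepsilon\le1$ and $\alpha\le1/16$.*

1. *Every class satisfies $n(\alpha)\ge\max\{m(\alpha),\,v/8\}$.*
2. *For all integers $J\ge1$ and $s\ge2$, some class has*
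$$v=Js,\qquad m(\alpha)\lesssim \frac{s2^s}{\alpha^2\varepsilon^2},\qquad n(\alpha)\gtrsim\frac{J2^s}{\alpha^2\varepsilon^2}.$$
3. *For every prime $q$, some class with $|\mathcal X_u|=q$ has $v\le2$ and $m(\alpha)\le\mathrm{poly}(1/\alpha)/\varepsilon^2$, yet $n(\alpha)\ge\varepsilon^{-1}\log(3q/16)$.*

Part 2 shows that the product $m(\alpha)v$ can be necessary, up to a factor polylogarithmic in $m(\alpha)$. Part 3 shows that linear dependence on the number of private bits can also be necessary.

### 4.2 The Slice Theorem

**Theorem 4.2 (Slice theorem).** *Consider realizable or agnostic classification with any mask law, $\varepsilon\le1$ and $0<\alpha\le1/20$. If $n\ge2$ and*
$$n\ \ge\ C\Big(m(\alpha)+\frac1{\alpha^2\varepsilon^2}\Big)\min\big\{\log|\mathcal F|,\ v(s+\log n)\big\},$$
*then a sequential protocol with $2n$ users $20\alpha$-learns $\mathcal F$. In the agnostic case its output belongs to $\mathcal F$, and the guarantee holds for self-selected masks.*

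In the aligned case, Theorems 4.1 and 4.2 give, for every class,
$$\max\{m(\alpha),v\}\ \lesssim\ n(\alpha)\ \le\ \tilde O\Big(\big(m(\alpha/20)+(\alpha\varepsilon)^{-2}\big)\,vs\Big).$$
The slice learners may be improper, fully interactive and unrelated to each other. Nothing is assumed about how the private features are distributed given the public ones.

**Corollary 4.3.** *Let $\mathcal F_d$ be classes on $\{0,1\}^d$, each with an aligned mask, and let $\varepsilon=1$. In both the realizable and the agnostic setting, the following are equivalent.*

1. *$\mathcal F_d$ is learnable under semi-feature LDP from $\mathrm{poly}(d,1/\alpha)$ users.*
2. *$\mathcal F_d$ has VC dimension $\mathrm{poly}(d)$, and all its slices are learnable with $\mathrm{poly}(d,1/\alpha)$ statistical queries of tolerance $1/\mathrm{poly}(d,1/\alpha)$.*

When all features are private, this is the SQ characterization of local learning. When all are public, it is the VC characterization of label-private learning.

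A similar reduction holds for arbitrary losses and budgets, and it introduces no interaction of its own.

**Theorem 4.4.** *For every distribution-free problem, mask law $\omega$, budget $\varepsilon>0$ and integers $m,n\ge1$,*
$$\mathcal M_n(\omega)\ \le\ \mathcal S_m+8\sqrt{\frac{m\log|\mathcal F|}{n}}.$$
*The inequality also holds when both $\mathcal M_n$ and $\mathcal S_m$ are restricted to non-interactive protocols. In the aligned case, $\mathcal M_n(\omega)\ge\mathcal S_n$.*

### 4.3 Mixing Different Masks

The slice condition is sufficient for every mask law. It is also necessary if the guarantee must hold whichever allowed masks the users choose. A particular mixture can be easier, and the next theorem determines by how much.

**Theorem 4.5.** *For every problem of Section 3.1, every $\omega$, every $\varepsilon\le1$, and all $n\ge1$ and $\lambda>0$,*
$$\rho_\omega(\lambda)-\frac{224\,n}{\lambda}\ \le\ \mathcal M_n(\omega)\ \le\ \rho_\omega(\lambda)+\frac{37\,\lambda\log|\mathcal F|}{n}.$$
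*For the upper bound, each user sends one bit in addition to the view.*

Suppose some protocol achieves risk $\alpha$ with $n$ users. Taking $\lambda=224n/\alpha$ shows that factorizations achieve risk $O(\alpha)$ with $O(n\log|\mathcal F|/\alpha^2)$ users. Up to this overhead, groups with different masks cooperate only through the average that defines $\phi$. That cooperation can be very valuable.

**Theorem 4.6.** *Let $K\ge3$ be odd, $\varepsilon\le1$ and $\alpha\le1/16$. Split $x\in\{0,1\}^d$ into equal blocks $x_1,\dots,x_K$, and consider realizable learning of*
$$f_\theta(x)=\operatorname{sign}\sum_{j=1}^K(-1)^{\langle\theta_j,x_j\rangle},\qquad\theta\in\{0,1\}^d.$$

1. *If each user publishes one uniformly random block, then $n(\alpha)\lesssim K^2d/(\alpha\varepsilon)^2$.*
2. *For every aligned mask with $s>K$ private features, $n(\alpha)\gtrsim2^{s/K}/(\alpha\varepsilon)^2$.*

For $K=3$ and constant $\alpha,\varepsilon$, a population in which everyone hides two thirds of the features needs $O(d)$ users. Each of its three groups alone needs $2^{\Omega(d)}$. So does a population in which everyone hides the same one percent.

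## 5 Applications

**Arbitrary public encoders.** Let $x^{\mathrm{priv}}\in\{0,1\}^s$, and consider
$$f_G(x)=\operatorname{sign}\big\langle G(x^{\mathrm{pub}}),(x^{\mathrm{priv}},1)\big\rangle,$$
where $G$ ranges over any family, such as neural networks. Every slice consists of halfspaces on the cube, which are SQ learnable (Blum et al., 1998). By Theorem 4.2, realizable learning needs only $\tilde O(v\,\mathrm{poly}(s,1/\alpha)/\varepsilon^2)$ users, with no margin or distributional assumption. The class may contain all parities of the public features, and ordinary LDP then requires exponentially many users.

**Regression.** The same framework gives fast rates.

**Proposition 5.1.** *Take squared loss on $[0,1]$, an aligned mask and $\varepsilon\le1$. Suppose each $f\in\mathcal F$ depends on the private features only through a fixed partition into $k$ cells. Let $\mathcal P_f$ consist of the distributions for which $|\mathbb E[Y\mid X]-f(X)|\le\delta$ and each cell has probability at least $\underline c/k$ given the view, where $0<\underline c\le1$. Then*
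$$\mathcal M_n\lesssim\delta^2+\frac{k\log|\mathcal F|}{\underline c\,n\varepsilon^2}.$$

Consider $\beta$-Hölder regression with $\beta\le1$, $s$ private features, and a density bounded above and below. Round each feature to $T$ bins and round the label without bias. The standard piecewise constant cover has $\delta=O(T^{-\beta})$, $k=T^s$ and $\log|\mathcal F|=O(T^d)$. Optimizing $T$ recovers the rate of Ma et al. (2025). In its exponent $d+s$, the term $d$ comes from the entropy of the class and $s$ from the cost of a slice.

## 6 Limitations

Our results concern sample complexity. The estimator keeps a weight for each element of $\mathcal F$ or of a cover, so it is generally not computationally efficient. For an individual class, the upper and lower bounds agree only polynomially. We do not know whether Theorem 4.2 holds for self-selected masks when the slices are learnable only in the realizable setting. Finally, semi-feature LDP does not limit what the public features or the masks themselves reveal.

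## Appendix A: Proofs

For $\xi\in[-1,1]$, *releasing* $\xi$ means sending a random sign with mean $\varepsilon\xi/3$. For $\varepsilon\le1$ this is $\varepsilon$-LDP, since $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$.

### A.1 Proofs of Propositions 3.3 and 3.4

**Proof of Proposition 3.3.** Each user speaks once, through a randomizer determined by earlier messages. This gives privacy.

The unnormalized weight of $f$ is at most the total weight, so
$$\prod_i\big(1+g_{i,f}(O_i)\big)\le|\mathcal F|\prod_i\Big(1+\sum_{f'}\mu_i(f')g_{i,f'}(O_i)\Big).$$
Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$,
$$\sum_i(g_{i,f}-g_{i,f}^2)(O_i)\le\log|\mathcal F|+\sum_i\sum_{f'}\mu_i(f')g_{i,f'}(O_i).\tag{1}$$
The last sum has nonpositive expectation by (C2). Apply (C1) conditionally on the past, sum over $i$, and divide by $n$. ∎

**Proof of Proposition 3.4.** Let $(h_u,R_u,g_u)$ be the slice certificates. A user with view $u$ sends $(u,R_u(z))$ and is scored by $g_u$. To predict at $x$, draw $W\sim\omega$, form the view $u$, and use $h_u(x)$.

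Condition (C2) holds for each pair $(W,z)$ separately. Since the mask is independent of the record, the law of $Z$ given $U=u$ is $P_u=P(\cdot\mid\mathcal Z_u)$. It belongs to $\mathcal P_f$ whenever $P$ does, because the problem is distribution-free. Averaging the slice inequalities (C1) over $U$ proves (C1). ∎

### A.2 From Protocols to Certificates

The following three lemmas are proved in Section A.6. Fix an $m$-user protocol, and let $\Pi_P$ be its transcript law when the records have law $P$.

For any distribution $Q$ on $\mathcal Z$, define a randomizer $R_Q$ as follows. It places its input in a uniformly random seat $I\in[m]$ and fills the other seats independently from $\omega\otimes Q$. It runs the protocol and sends $I$ together with the transcript. Privacy holds for every value of the synthetic inputs, and hence for their mixture.

**Lemma A.1 (One seat).** *For all $P$ and $Q$, $\mathrm{TV}(\Pi_P,\Pi_Q)\le2\sqrt{m\,\Delta(R_QP,R_QQ)}$.*

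**Lemma A.2 (Duality).** *Suppose that for every $Q$ there are a predictor $h$ and a randomizer $R$ such that*
$$\mathcal E_P(h,f)\le\rho_0+\tfrac{\lambda}{16}\Delta(RP,RQ)\quad\text{for all }f,\ P\in\mathcal P_f.\tag{2}$$
*Then every $\mu$ has a $(\rho,\lambda)$-certificate for every $\rho>\rho_0$. Its randomizer chooses among finitely many of the given randomizers by an announced coin that is independent of the input.*

**Lemma A.3 (Extraction).**

1. *If an $m$-user protocol has worst-case expected excess risk at most $\alpha$, then every $\mu$ has a $(\rho,\lambda)$-certificate whenever $\lambda>0$ and $\rho>\alpha+16m/\lambda$. It uses only randomizers of the form $R_Q$.*
2. *Consider one slice of a classification problem, with $\varepsilon\le1$ and $0<\alpha<1/2$. Suppose $m$ users $\alpha$-learn it, and put $m'=m+(\alpha\varepsilon)^{-2}$. Then every $\mu$ has a $(\rho,C_0\alpha m')$-certificate for every $\rho>2\alpha$, where $C_0\ge1$ is universal.*

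### A.3 Proof of Theorem 4.1

**Part 1.** A protocol for the whole problem is also a protocol for each slice, so $n(\alpha)\ge m(\alpha)$.

Next, label a shattered set of size $v$ at random and use the uniform distribution on it. With $n\le v/8$ users, the expected error is at least $7/16$. An $\alpha$-learner has expected error at most $\alpha+1/4\le5/16$.

**Part 2.** Let $j\in[J]$ be public and $x\in\{0,1\}^s$ private. Put
$$f_\theta(j,x)=\chi_{\theta_j}(x):=(-1)^{\langle\theta_j,x\rangle}.$$
This class has VC dimension $Js$. On a slice, assign $O(s/(\alpha\varepsilon)^2)$ users to each parity and let them release its loss. Choosing the smallest estimate gives the bound on $m(\alpha)$, by Hoeffding's inequality.

For the lower bound, put $t=16\alpha$. Under $P_\theta$, the index $j$ is uniform. The vector $x$ is uniform with probability $t$ and is zero otherwise. The label is $f_\theta(j,x)$. Draw $\theta$ uniformly.

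Fix $j$ and the other blocks of $\theta$. Obtain $Q$ from $P_\theta$ by giving the uniform component of slice $j$ a uniformly random label. Then $Q$ does not depend on $\theta_j$. Put $p=R_QP_\theta$ and $q=R_QQ$. These agree on messages with views other than $j$.

For a possible message $o$ with view $j$, put $r_o(z)=R_Q(o\mid z)/(Jq(o))-1$. Privacy gives $|r_o|\le e^\varepsilon-1\le2\varepsilon$ on the slice. Moreover,
$$p(o)-q(o)=t\,q(o)\,\mathbb E_{(x,y)\text{ uniform}}\big[y\chi_{\theta_j}(x)\,r_o(j,x,y)\big].$$
The $2^s$ functions $y\chi_{\theta_j}(x)$ are orthonormal, and messages with view $j$ have total mass $1/J$. Bessel's inequality therefore gives $\mathbb E_{\theta_j}\Delta(p,q)\le4t^2\varepsilon^2/(J2^s)$. By Lemma A.1 and Jensen's inequality,
$$\mathbb E_{\theta_j}\mathrm{TV}(\Pi_{P_\theta},\Pi_Q)\le4t\varepsilon\sqrt{n/(J2^s)}.$$

Let $e_j$ be the error of $\hat h$ under the uniform distribution on slice $j$. Under $\Pi_Q$, the output is independent of $\theta_j$. Since $\chi_{\theta_j}(x)$ is a uniform sign for $x\ne0$, the mean of $e_j$ under $\Pi_Q$ is at least $(1-2^{-s})/2\ge3/8$. Hence, under the true law, $e=J^{-1}\sum_je_j$ satisfies
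$$\mathbb Ee\ge3/8-4t\varepsilon\sqrt{n/(J2^s)}.$$
The risk is at least $te$, so an $\alpha$-learner has $\mathbb Ee\le\alpha/t+1/4=5/16$. It follows that $n\ge2^{-20}J2^s/(\alpha\varepsilon)^2$.

**Part 3.** Let $\mathcal X=\mathbb F_q^2$, with the first coordinate public. Each concept is positive exactly on one nonvertical line. Two points determine a line, so $v\le2$.

Each slice consists of point indicators. Hash the slice at random into $\lceil16/\alpha\rceil$ buckets. With probability at least $7/8$, the best point indicator and the indicator of its bucket disagree on mass at most $\alpha/2$. Estimate the risks of all bucket indicators within $\alpha/4$, with probability $7/8$, and choose the best. This takes $\mathrm{poly}(1/\alpha)/\varepsilon^2$ users.

For a line $l$, let $P_l$ put half its mass uniformly on $l$, with positive labels, and half uniformly off $l$, with negative labels. The public coordinate is uniform for every $l$. Group privacy therefore gives $\Pi_{P_l}\le e^{n\varepsilon}\Pi_{P_{l_0}}$ for a fixed line $l_0$.

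Fix a function $h$. Let $A$ and $A_l$ be the fractions of the plane and of $l$ on which it is positive. Then
$$\mathcal R_{P_l}(h)=\frac12-\frac{q}{2(q-1)}(A_l-A).$$
Risk at most $1/4$ thus requires $A_l-A\ge1/4$. The values of a random affine function are uniform and pairwise independent, so $A_l$ has mean $A$ and variance at most $1/(4q)$. By Chebyshev's inequality, each $h$ succeeds for at most a fraction $4/q$ of the lines. Averaging the success probability over $l$ gives $3/4\le4e^{n\varepsilon}/q$. ∎

### A.4 Proofs of the Results in Section 4.2

**Proof of Theorem 4.2.** Let $D$ be the minimum in the statement. Put $m'=m(\alpha)+(\alpha\varepsilon)^{-2}$, $\rho=9\alpha/4$ and $\lambda=C_0\alpha m'\ge1$. Lemma A.3(2) supplies $(\rho,\lambda)$-certificates on all slices. Let $f$ be the target in the realizable case, and a risk minimizer in $\mathcal F$ in the agnostic case.

*The cover.* If $D=\log|\mathcal F|$, set $\mathcal F_0=\mathcal F$ and $f_0=f$. Otherwise, use the views of the first $n$ users. Let $\mathcal F_0$ contain one representative of each labeling of $\bigcup_{i\le n}\mathcal X_{U_i}$ by $\mathcal F$, and let $f_0$ represent $f$. Sauer's lemma gives $|\mathcal F_0|\le(n2^s+1)^v$.

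Let $\eta$ be the probability that $f_0$ and $f$ differ somewhere on $\mathcal X_U$, for a fresh view $U$. We use the following net theorem (Blumer et al., 1989). If a family of sets has at most $S$ traces on any $2n$ points, then the largest probability of a member missed by $n$ i.i.d. points has expectation $O(\log(2S)/n)$.

Apply it to the sets $\{u:f'\ne f\text{ somewhere on }\mathcal X_u\}$, for $f'\in\mathcal F$. Here $S\le(2n2^s+1)^v$. For either choice of cover,
$$\log|\mathcal F_0|\lesssim D,\qquad\mathbb E\eta\lesssim D/n.$$

Run Algorithm 1 on $\mathcal F_0$ with the other $n$ users, combining the slice certificates as in Proposition 3.4. Since (C2) holds for each pair $(W,z)$, inequality (1) gives, for any joint law of masks and records,
$$\mathbb E\sum_i(g_{i,f_0}-g_{i,f_0}^2)(O_i)\lesssim D.\tag{3}$$

*Realizable case.* If $f_0=f$ on $\mathcal X_u$, then $P_u\in\mathcal P_{f_0}$. Condition (C1) then reads
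$$\mathcal R_{P_u}(h_u)\le\rho+\lambda\,\mathbb E_{P_u}[g_{u,f_0}-g_{u,f_0}^2].$$
On any other slice, this holds after adding $1+\lambda$ to the right side. Averaging over $U$ and using (3) bounds the expected risk by $\rho+O(\lambda D/n)$.

*Agnostic case.* Point masses belong to every $\mathcal P_{f'}$. Hence, for all $z\in\mathcal Z_u$ and $f'\in\mathcal F_0$,
$$\ell(h_u,z)-\ell(f',z)\le\rho+\lambda\,\mathbb E_z[g_{u,f'}-g_{u,f'}^2].\tag{4}$$
Average over $f'\sim\mu$ and use (C2). This gives $\ell(h_u,z)-\ell(\mu,z)\le\rho$, where $\mu$ is regarded as a predictor. Flipping the label keeps $z$ in its slice and negates this difference. Thus $\ell(\mu,z)-\ell(h_u,z)\le\rho$ as well. Adding (4) gives
$$\ell(\mu,z)-\ell(f_0,z)\le2\rho+\lambda\,\mathbb E_z[g_{u,f_0}-g_{u,f_0}^2].$$
This holds for every record and every allowed mask, and its left side does not involve the mask. We may therefore average it under any joint law. Since $\mathcal R_P(f_0)\le\mathcal R_P(f)+\eta$, inequality (3) shows that a draw from $\mu_I$ has expected excess risk at most $2\rho+O(\lambda D/n)$.

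For $C$ large enough, both bounds are at most $5\alpha$. In both cases the excess risk is nonnegative, so Markov's inequality completes the proof. ∎

**Proof of Corollary 4.3.** We use two simulations of Kasiviswanathan et al. (2011), at $\varepsilon=1$.

- An algorithm making $N$ statistical queries of tolerance $\tau$ can be run with $O(N\log(N/\gamma)/\tau^2)$ LDP users and failure probability $\gamma$.
- A sequential LDP protocol with $N$ users can be simulated within total variation $\gamma$ by an expected $O(N)$ queries of tolerance $\Omega(\gamma/N)$.

Constant success probabilities can be amplified by repetition, with one validation query per candidate.

Assume condition 2. The first simulation makes $m(\alpha)$ polynomial, and Theorem 4.2 with $s=d$ gives condition 1.

Assume condition 1. Theorem 4.1(1) makes $v$ and $m(\alpha)$ polynomial. Theorem 4.2, applied to a single slice, gives a sequential learner for that slice with polynomially many users. The second simulation, truncated by Markov's inequality, gives condition 2. ∎

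**Proof of Theorem 4.4.** Lemma A.3(1) and Propositions 3.3 and 3.4 give, for every $\lambda>0$,
$$\mathcal M_n(\omega)\le\mathcal S_m+16m/\lambda+\lambda\log|\mathcal F|/n.$$
Optimizing $\lambda$ proves the upper bound. The lower bound follows by restricting a protocol to one slice.

Suppose the slice protocols are non-interactive. Each user draws a seat and the shared coins for the protocol of the user's own slice. The user sends these, together with the message for that seat. From this report, the curator can sample the output of $R_Q$ for any $Q$ by generating the other seats. The curator can also toss the mixing coin of Lemma A.2. All reports can therefore be collected at once, and Algorithm 1 becomes post-processing. ∎

### A.5 Proofs of the Results in Sections 4.3 and 5

**Proof of Theorem 4.5.** *Lower bound.* Fix $\mu$ and $\rho>\mathcal M_n(\omega)+224n/\lambda$. Lemma A.3(1) gives a $(\rho,\lambda/14)$-certificate $(h,R,g)$.

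For each view $u$ with mask $W$, fix $z_u\in\mathcal Z_u$ and let $\nu_u=R(\cdot\mid W,z_u)$. For $z\in\mathcal Z_u$, privacy implies that $r_z=dR(\cdot\mid W,z)/d\nu_u-1$ satisfies $|r_z|\le2\varepsilon$. Working in $L_2(\nu_u)$, set
$$c(f,u)=\frac{\mathbb E_{\nu_u}g_f}{14},\qquad a(f,u)=\frac{g_f}{7},\qquad b(u,z)=\frac{r_z}{2\varepsilon}.$$
Then $\phi(f,z)=\mathbb E_zg_f/14$. Also,
$$c(f,u)^2+\|a(f,u)\|^2\le\frac5{196}\mathbb E_{\nu_u}g_f^2\le\frac{5e}{196}\mathbb E[g_f^2\mid W,z]\le\frac1{14}\mathbb E[g_f^2\mid W,z].$$
Thus $\phi-\sigma^2\ge\mathbb E_z[g_f-g_f^2]/14$. Conditions (C1) and (C2) now give $\rho_\omega(\lambda)\le\rho$.

*Upper bound.* Fix $\mu$ and $\rho>\rho_\omega(\lambda)$. Take a predictor and a feasible factorization of value at most $\rho$.

The real Grothendieck constant is less than $2$ (Krivine, 1979). Equivalently, for finite families $(a_f)$ and $(b_z)$ in a Euclidean unit ball, there are jointly distributed signs $(\zeta_f)$ and $(\xi_z)$ with $\mathbb E\,\zeta_f\xi_z=\langle a_f,b_z\rangle/2$. Apply this, for each view, to $a(f,u)/\|a(f,u)\|$ and $b(u,z)$, leaving zero vectors unchanged.

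The curator announces the signs. The user releases $\xi_z$, producing a sign $B$. Define
$$g_f=\frac{c(f,u)+6\|a(f,u)\|\,\zeta_fB}{37}.$$
Then $|g_f|\le7/37$ and $\mathbb E_zg_f=\phi(f,z)/37$. Cauchy–Schwarz gives $\mathbb E_zg_f^2\le\sigma^2(f,z)/37$. This is a $(\rho,37\lambda)$-certificate, and Proposition 3.3 applies. ∎

**Proof of Theorem 4.6.** *Part 1.* Fix $\mu$. Let $M_\theta(x)=K^{-1}\sum_j\chi_{\theta_j}(x_j)$, let $\bar M$ be its $\mu$-average, and let $h=\operatorname{sign}\bar M$. Put $\kappa=\alpha\varepsilon/(40K)$. For a view showing block $j$, use the scalar factorization
$$c=0,\qquad a=\kappa\big(\chi_{\theta_j}(x_j)-\mathbb E_{\theta'\sim\mu}\chi_{\theta'_j}(x_j)\big),\qquad b=y\,\mathbf 1\{h(x)\ne y\}.$$
Then
$$\phi=\kappa\varepsilon\,\mathbf 1\{h(x)\ne y\}\,y\,(M_\theta(x)-\bar M(x)),\qquad\sigma^2\le4\kappa^2,$$
and $\phi$ has $\mu$-average zero.

If $y=f_\theta(x)\ne h(x)$, then $yM_\theta(x)\ge1/K$ and $y\bar M(x)\le0$. Taking $\lambda=K/(\kappa\varepsilon)$ therefore gives $\rho_\omega(\lambda)\le4\kappa^2\lambda=\alpha/10$. Since $\log|\mathcal F|\le d$, Theorem 4.5 gives $\mathcal M_n<\alpha/4$ for $n\ge CK^2d/(\alpha\varepsilon)^2$. Markov's inequality finishes this part.

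*Part 2.* Some block contains $s'\ge s/K$ private features, and $s'\ge2$. Fix its other coordinates to zero. Fix the other blocks to nonzero vectors, and choose their parameters so that their $K-1$ votes cancel. What remains is parity learning on $s'$ private bits. Apply the lower bound of Theorem 4.1(2) with $J=1$. ∎

**Proof of Proposition 5.1.** Fix $\mu$, and let $h=\bar f$ be the pointwise $\mu$-average. Let $j(x)$ be the cell of $x$, and put $\kappa=\underline c\,\varepsilon/(4k)$. Use
$$c=0,\qquad a(f,u)=\kappa\big(f(u,j)-\bar f(u,j)\big)_{j\le k},\qquad b(u,z)=(y-\bar f(x))\,e_{j(x)},$$
where $e_j$ is the $j$-th basis vector. Then $\phi=\kappa\varepsilon(f-\bar f)(y-\bar f)$ has $\mu$-average zero.

For $P\in\mathcal P_f$, put $N=\mathbb E_P(f-\bar f)^2$. The assumptions give
$$\mathbb E_P\phi\ge\kappa\varepsilon(N-\delta\sqrt N)\ge\frac{\kappa\varepsilon}2(N-\delta^2),\qquad\mathbb E_P\sigma^2\le\frac{\kappa^2kN}{\underline c}=\frac{\kappa\varepsilon N}4.$$
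Also $\mathcal E_P(\bar f,f)\le N+2\delta\sqrt N\le2N+\delta^2$. Hence $\rho_\omega(\lambda)\le5\delta^2$ for $\lambda=8/(\kappa\varepsilon)$. Theorem 4.5 gives the claim. ∎

### A.6 Proofs of the Lemmas in Section A.2

**Proof of Lemma A.1.** We recall Jayram's argument. For $A\subseteq[m]$, let $\Pi_A$ be the transcript law when the users in $A$ have records from $P$ and the others have records from $Q$.

The probability of a transcript is a product of factors, each depending on at most one user's input. For disjoint $A$ and $B$, this gives $\Pi_A\Pi_B=\Pi_{A\cup B}\Pi_\emptyset$ pointwise. Put $\psi_A=\sqrt{\Pi_A}-\sqrt{\Pi_\emptyset}$. Since each $\sqrt{\Pi_A}$ is a unit vector,
$$\|\psi_{A\cup B}\|^2=\|\psi_A-\psi_B\|^2.$$

Consider an even number $k$ of disjoint sets $A_1,\dots,A_k$. We have
$$\sum_{i<j}\|\psi_{A_i}-\psi_{A_j}\|^2\le k\sum_i\|\psi_{A_i}\|^2.$$
A random perfect matching contains each pair with probability $1/(k-1)$. So the sets can be merged in pairs while multiplying $\sum_i\|\psi_{A_i}\|^2$ by at most $k/(k-1)$.

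Start from the singletons, padded with empty sets to a power of two, and merge repeatedly. Since $\prod_{j\ge1}(1-2^{-j})^{-1}<4$,
$$\|\psi_{[m]}\|^2\le4\sum_i\|\psi_{\{i\}}\|^2=4m\,\big\|\sqrt{R_QP}-\sqrt{R_QQ}\big\|^2.$$
The lemma follows from $\mathrm{TV}(p,q)^2\le\|\sqrt p-\sqrt q\|^2\le\Delta(p,q)$. ∎

**Proof of Lemma A.2.** Fix $Q$ and its pair $(h,R)$. Let $\mathcal G$ be the compact convex set of scores $g$ with $|g|\le1/4$ and $\mathbb E_Qg\le0$.

For $P\in\mathcal P_f$, put $p=RP$, $q=RQ$, $r=(p-q)/(p+q)$ and $\Delta=\Delta(p,q)$. Then
$$\mathbb E_Pr=\Delta/2,\qquad\mathbb E_Qr=-\Delta/2,\qquad\mathbb E_Pr^2\le\Delta.$$
So $g=r/4$ belongs to $\mathcal G$ and satisfies $\mathbb E_P[g-g^2]\ge\Delta/16$. By (2),
$$\min_{P\in\mathcal P_f}\ \max_{g\in\mathcal G}\ \big\{\rho_0+\lambda\mathbb E_P[g-g^2]-\mathcal E_P(h,f)\big\}\ge0.$$
The expression is continuous, affine in $P$ and concave in $g$. By the minimax theorem, one $g_f\in\mathcal G$ works for all $P\in\mathcal P_f$. We have obtained a triple $(h,R,g)$ that satisfies (C1) with $\rho_0$ and has $\sum_f\mu(f)\mathbb E_Qg_f\le0$.

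Finite mixtures of these triples, selected by an announced coin, still satisfy (C1). Their vectors $\big(\sum_f\mu(f)\mathbb E_zg_f\big)_{z\in\mathcal Z}$ form a bounded convex set. For every distribution $Q$, some vector in this set has nonpositive inner product with $Q$. By the minimax theorem again, its closure contains a coordinatewise nonpositive vector.

Hence, for any $\eta\in(0,1/4]$, some mixture satisfies (C2) with $\eta$ in place of zero. Subtract $\eta$ from all its scores. This restores (C2), keeps $|g_f|\le1/2$, and lowers $g_f-g_f^2$ by at most $2\eta$. Choose $\eta$ so that $2\lambda\eta\le\rho-\rho_0$. ∎

**Proof of Lemma A.3.** *Part 1.* Given $Q$, let $h$ be the law of the output under $\Pi_Q$. Risks lie in $[0,1]$, so Lemma A.1 gives, with $\Delta=\Delta(R_QP,R_QQ)$,
$$\mathcal E_P(h,f)\le\alpha+2\sqrt{m\Delta}\le\alpha+\frac{16m}\lambda+\frac{\lambda\Delta}{16}.$$
Apply Lemma A.2.

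*Part 2.* Fix $Q$ and a point $x_0$ of the slice. Let $h$ minimize $\mathcal R_Q$ over all functions. For each $y_0\in\{\pm1\}$ and each $t\in\{1,\frac12,\frac14,\dots\}$ with $t\ge\alpha$, put
$$Q'=(1-t)\delta_{(x_0,y_0)}+tQ.$$
Consider two randomizers.

- **(A)** Apply $R_{Q'}$ to the user's record.
- **(B)** Simulate the protocol entirely on $Q'$. Send its output $\hat h$, and release $\ell(h,z)-\ell(\hat h,z)$.

There are four options at each scale $t$. Let $R$ choose each with probability $t/8$ and announce its choice. With the remaining probability it sends only the view. Then $\Delta(RP,RQ)$ is the weighted sum of the divergences of the options.

Let $P\in\mathcal P_f$ and $G=\mathcal E_P(h,f)$, and suppose $G>2\alpha$. Choose a scale $t\in[2\alpha/G,\,4\alpha/G)$ and take $y_0=f(x_0)$. Then $P'=(1-t)\delta_{(x_0,y_0)}+tP$ belongs to $\mathcal P_f$. Since $f$ has no loss at $(x_0,y_0)$,
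$$\mathcal E_{P'}(\hat h,f)\ge t\,\mathcal E_P(\hat h,f).$$
The event $E=\{\mathcal E_P(\hat h,f)\le G/2\}$ therefore has probability at least $3/4$ under $\Pi_{P'}$. There are two cases.

First suppose $\mathrm{TV}(\Pi_{P'},\Pi_{Q'})\ge1/4$. All message laws on a slice are within a factor $e$ of one another, and $P'-Q'=t(P-Q)$. Lemma A.1 gives
$$\frac1{64m}\le\Delta(R_{Q'}P',R_{Q'}Q')\le e\,t^2\,\Delta(R_{Q'}P,R_{Q'}Q).$$
So option (A) has divergence at least $1/(64e\,mt^2)$.

Otherwise, $E$ has probability at least $1/2$ under $\Pi_{Q'}$. On $E$,
$$\mathcal R_P(h)-\mathcal R_P(\hat h)\ge G/2,\qquad\mathcal R_Q(h)-\mathcal R_Q(\hat h)\le0.$$
The means of the released sign under $P$ and $Q$ then differ by at least $\varepsilon G/6$. Two laws on signs whose means differ by $\gamma$ have $\Delta\ge\gamma^2/2$. So option (B) has divergence at least $\varepsilon^2G^2/144\ge\alpha^2\varepsilon^2/(36t^2)$.

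In both cases,
$$\Delta(RP,RQ)\ge\frac t8\cdot\frac1{64e\,m't^2}\ge\frac{G}{2048e\,\alpha m'}.$$
Thus $G\le2\alpha+2048e\,\alpha m'\Delta(RP,RQ)$, and this is trivially true when $G\le2\alpha$. Lemma A.2 applies with $\rho_0=2\alpha$ and $C_0=2^{15}e$. ∎
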